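\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Negative Dragon Kings Without a Cap:\\ the Generalized Beta Cutoff Factor in Multifractal Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tail of realized volatility (RV) appears to follow a power law and then to end, a pattern known as a negative Dragon King. Generalized Beta (GB) models describe it through a factor $1-(x/\beta_1)^\alpha$, where $\beta_1$ is a cap built into the dynamics. We prove that this factor emerges by itself in the lognormal multifractal random walk, where RV is unbounded. Let $n$ be the RV window, $T$ the correlation time, $L$ the length of the record, $\lambda^2$ the intermittency and $\kappa=\ln(L/T)/\ln(L/n)$. Suppose that $T/n\to\infty$, $L/T\to\infty$ and $\limsup\kappa<1-2\lambda^2$. Then, along any sequence of levels $x\ll\beta_1$, the empirical tail of a single record is asymptotic in probability to the true tail times $1-(x/\beta_1)^\alpha$. Here $\alpha$ is $\kappa$ times the apparent tail exponent, and $\beta_1$ is the level exceeded on average by $1/\kappa$ of the $L/n$ disjoint windows. The largest observation is of order $\beta_1$, so the deficit of extreme events diverges exactly when $\kappa\to0$. We obtain the same factor for non-lattice log-infinitely divisible cascades with a finite critical exponent, under a moment condition, when $n$ is fixed and $\ln(L/T)$ and $\ln(\beta_1/x)$ are of order $\sqrt{\ln T}$.
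\end{abstract}

\end{frontmatter}

\section{Introduction\label{Intro}}

Liu and Serota \cite{LS} observed that the distribution of realized volatility (RV) of the S\&P500 has a long power-law stretch followed by a drop to zero. They interpreted the drop as a negative Dragon King (nDK) \cite{PS} and studied it further with Dashti Moghaddam \cite{LDS}. Their description uses the Generalized Beta (GB) distribution \cite{MX}. Far above its lower scale, the complementary cumulative distribution function (CCDF) of GB is proportional to
\begin{equation}
x^{-\alpha q}\left(1-(x/\beta_1)^{\alpha}\right)^{q},\qquad x\le\beta_1 .
\label{GB}
\end{equation}
In the stochastic differential equations of \cite{LS}, and in their recent developments \cite{SS1,SS2}, the endpoint $\beta_1$ is an input: the diffusion coefficient is made to vanish there. This leaves two questions, both touched on at the end of \cite{LS}. What produces such an endpoint? And is it a real bound, or would it move up in a longer record?

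Our first objective is to answer both questions in a standard model of volatility that has no cap, the lognormal multifractal random walk (MRW) \cite{BDM,BM}. We consider a record of length $L$, a correlation time $T$ and an RV window $n$, with $n\ll T\ll L$ and an upper bound on $\kappa=\ln(L/T)/\ln(L/n)$. We show that the empirical CCDF obeys a law of large numbers at every level well below the sample maximum. When $\kappa\to0$, however, it does not follow the true CCDF. It follows the true CCDF multiplied by $1-(x/\beta_1)^\alpha$, with $\alpha$ and $\beta_1$ determined by the model and the three time scales. The factor that terminates (\ref{GB}) turns out to be the reflection formula for a Brownian bridge. Our second objective is to show that this does not depend on lognormality. We do so for a class of log-infinitely divisible cascades, with $n$ fixed and $\ln(L/T)$ of order $\sqrt{\ln T}$.

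The joint limit of long records and fine resolution was studied by Muzy, Bacry and Kozhemyak \cite{MBK}, who found the apparent tail exponent by a traveling-front argument. For dyadic cascades, Bacry, Gloter, Hoffmann and Muzy \cite{BGHM} determined the exponents of the maximum and of the histogram. The cutoff is invisible at that accuracy. Finer results concern a single correlation volume. They include Bramson's correction to the maximum \cite{Bramson}, the difference between typical and mean counts of high values of $1/f$ noise \cite{FLR}, and the sizes of near-maximal level sets of branching Brownian motion \cite{CHL} and of the planar Gaussian free field \cite{BGL}. There the counts carry a random prefactor. An interpolation between the logarithmic corrections for independent and for hierarchical variables was found, in a different model, in \cite{SK}. We use the barrier and truncated-moment methods of this literature \cite{Bramson,Aidekon,Berestycki}. What is new, to our knowledge, is the deterministic cutoff law. It holds for RV itself, in a stationary model, however slowly $L/T$ diverges.

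Sec.~\ref{Model} defines the model and states the cutoff law, and Sec.~\ref{Proof} proves it. Sec.~\ref{LID} treats log-infinitely divisible cascades. Sec.~\ref{Market} discusses what the results do and do not say about market data, and Sec.~\ref{Summary} collects the conclusions.

\section{Multifractal Volatility and the Generalized Beta Cutoff\label{Model}}

Time is measured in trading days. On the set of closed time intervals $[u,u+l]$, $0<l\le T$, put the measure
\begin{equation}
\mu(\mathrm{d}u\,\mathrm{d}l)=\mathrm{d}u\left(l^{-2}\,\mathrm{d}l+T^{-1}\delta_T(\mathrm{d}l)\right).
\label{mu}
\end{equation}
Each interval can be thought of as the lifetime of a shock to log-volatility. Let $\Lambda$ be Gaussian white noise with control measure $\mu$. Let $\omega_\varepsilon(u)$ be its value on the set of intervals that contain $u$ and have length at least $\varepsilon$. For a fixed $\lambda>0$ with $\lambda^2<1/2$, the integrated variance is the random measure
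\begin{equation}
M(\mathrm{d}u)=\lim_{\varepsilon\to0}\exp\left(2\lambda\omega_\varepsilon(u)-2\lambda^2\EE\,\omega_\varepsilon(u)^2\right)\mathrm{d}u .
\label{M}
\end{equation}
This is the stationary cone construction of \cite{BM}. The covariance of log-volatility at lag $d$ is $\lambda^2\ln^+(T/d)$. Daily returns and $n$-day RV, without the annualizing constant, are
\begin{equation}
r_i=\xi_i\sqrt{M([i-1,i])},\qquad RV_j^2=\frac1n\sum_{i=j-n+1}^{j}r_i^2 ,
\label{RV}
\end{equation}
where the $\xi_i$ are standard normal variables, independent of each other and of $\Lambda$. The true and the empirical CCDF are
\[
\bar F(x)=\PP(RV_1>x),\qquad \bar F_L(x)=\frac1L\,\#\{1\le j\le L:\ RV_j>x\}.
\]
The support of $\bar F$ is unbounded. Indeed, RV has infinite moments from order $1/\lambda^2$ on \cite{BJ}.

Limits are taken along a sequence of triples $(n,T,L)$, with $n$ and $L$ integers, such that
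\begin{equation}
t=\ln\frac Tn\to\infty,\qquad N=\frac LT\to\infty,\qquad \limsup\kappa<1-2\lambda^2,\quad\text{where }\ \kappa=\frac{\ln(L/T)}{\ln(L/n)} .
\label{regime}
\end{equation}
The window $n$ may be fixed or may grow, and the level $x>0$ may vary along the sequence. Define $\nu$, $\alpha$ and $\beta_1$ by
\begin{equation}
\nu=\frac1\lambda\sqrt{\frac{2}{1-\kappa}},\qquad \alpha=\kappa\nu,\qquad \frac Ln\,\bar F(\beta_1)=\frac1\kappa .
\label{parameters}
\end{equation}
The exponent $\nu$ is the one predicted in \cite{MBK}. The last condition in (\ref{regime}) keeps it below $1/\lambda^2$.

\begin{theorem}\label{main}
Assume (\ref{regime}).
\begin{enumerate}
\item[(i)] If $x/\beta_1\to0$, then
\begin{equation}
\frac{\bar F_L(x)}{\bar F(x)\left(1-(x/\beta_1)^\alpha\right)}\longrightarrow1\quad\text{in probability.}
\label{law}
\end{equation}
\item[(ii)] If $x/\beta_1\to\infty$, then $\PP(\bar F_L(x)=0)\to1$.
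\item[(iii)] If $\ln(x/\beta_1)=o(\sqrt t)$, then $\bar F(x)\sim\bar F(\beta_1)(x/\beta_1)^{-\nu}$. Moreover,
\begin{equation}
\ln\beta_1=\lambda\sqrt{2\ln\frac Tn\,\ln\frac Ln}-\lambda^2\ln\frac Tn-\frac1\nu\ln\frac{\sqrt t}{\kappa}+O(1).
\label{beta}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume (\ref{regime}) and let $RV^*=\max_{1\le j\le L}RV_j$.
\begin{enumerate}
\item[(a)] The sequence $\ln(RV^*/\beta_1)$ is tight. The statistic $(1-\bar F(RV^*))^{L/n}$ tends to zero in probability if and only if $\kappa\to0$.
\item[(b)] If $\kappa\to0$ and $(x/\beta_1)^\alpha\to w\in(0,\infty)\setminus\{1\}$, then $\bar F_L(x)/\bar F(x)\to(1-w)_+$ in probability.
\item[(c)] If $1\ll\ln(\beta_1/x)\ll\sqrt t$, then
\begin{equation}
\bar F_L(x)=(1+o_{\PP}(1))\,\frac{n}{\kappa L}\left(\frac{x}{\beta_1}\right)^{-\nu}\left(1-\left(\frac{x}{\beta_1}\right)^{\alpha}\right).
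\label{powercut}
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Tightness follows from (i) and (ii). By (iii), $(L/n)\bar F(RV^*)=(1+o_{\PP}(1))\,\kappa^{-1}(RV^*/\beta_1)^{-\nu}$, which gives the rest of (a). In (b) we have $\alpha\to0$, so $x/\beta_1$ tends to $0$ or to $\infty$. Part (c) combines (i) and (iii).
\end{proof}

The statistic in (a) is the one that the order-statistic test of \cite{PS} attaches to the largest value, with the sample size reduced to the number of disjoint windows. Thus, when $\kappa\to0$, that test reports an nDK with probability tending to one, even though it is given the true law and is corrected for overlap.

When $\sqrt t\ll\ln N\ll t$, we have $1\ll1/\alpha\ll\sqrt t$. The range of (\ref{powercut}) then contains both a pure power-law stretch and the cutoff that ends it. Formula (\ref{powercut}) has the same cutoff factor as (\ref{GB}), but it is not literally a GB tail: the factor enters to the first power, while the ratio $\nu/\alpha$ equals $1/\kappa$. Also, if $\ln N=t^\delta$ with $0<\delta<1$, the last explicit term of (\ref{beta}) is $-(3/2-\delta)\nu^{-1}\ln t+O(1)$. Its coefficient moves from Bramson's $3/2$ to the value $1/2$ for independent variables.

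\section{Generalized Beta Cutoff as Survival Probability of a Brownian Bridge\label{Proof}}

The log-volatility of a window is built up scale by scale, as a Brownian motion in the logarithm $s$ of the resolution. The record contains only about $Ne^s$ stretches of length $Te^{-s}$, so none of these paths rises much above a certain straight line. The true law also counts the paths that cross the line, while the record contains only those that do not. We now make this precise.

Throughout this section (\ref{regime}) is assumed, and inequalities are meant far enough along the sequence. Constants $C$ may change from line to line and depend only on $\lambda$ and $\limsup\kappa$. Constants $C_R$ may also depend on a truncation level $R$. Put
\[
\theta=\lambda\nu,\qquad a=\frac{\ln N}{\theta},\qquad h=\frac1\theta\ln\frac{\sqrt t}{\kappa},\qquad m=\theta t-h,\qquad \ell(s)=a+(m-a)\frac st .
\]
Then $\theta\ge\sqrt2$, $a\to\infty$, and $\ell$ has bounded slope. Since $1/\kappa\le1+t$ and the logarithm is concave,
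\begin{equation}
\frac Ln=Ne^t=e^{\theta^2t/2},\qquad \frac{2a}{t}=\kappa\theta,\qquad 0\le\frac{\theta hs}{t}\le\frac32\ln(1+s)\quad(0\le s\le t).
\label{identities}
\end{equation}
Fix $\rho'$ and $\rho$ with $\limsup\theta<\rho'<\rho<1/\lambda$.

For a closed interval $I$, let $s(I)=\ln(T/|I|)$ and let $X(I)$ be the value of $\Lambda$ on the set of intervals containing $I$. By (\ref{mu}), this set has measure $s(I)_+$. Hence the covariance of $X(I)$ and $X(I')$ is $s(J)_+$, where $J$ is the smallest interval containing both. We use a version of $X$ that is continuous in the endpoints. For $n\le|I|\le T$ put $V(I)=\ell(s(I))-X(I)$. For each day $j$ set
\[
X_s(j)=X([j-Te^{-s},j]),\qquad V_s(j)=\ell(s)-X_s(j),\qquad 0\le s\le t .
\]
The process $X_s(j)$ is a standard Brownian motion in $s$. We omit $j$ when only its law matters.

Let $\mathcal F_j$ be generated by the $\xi_i$ with $i\le j$ and by the noise on intervals whose left end is at most $j$. Both $RV_j$ and the path $X_\cdot(j)$ are $\mathcal F_j$-measurable. For a lag $d\ge n$, put $s_d=\ln^+(T/d)$. Then
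\begin{equation}
X_{s_d}(j+d)\ \text{is $\mathcal F_j$-measurable, and the increments of $X_\cdot(j+d)$ after $s_d$ are independent of $\mathcal F_j$,}
\label{causal}
\end{equation}
because these increments involve only intervals that begin after time $j$. For $d\ge T+n$, the pair $(RV_{j+d},X_\cdot(j+d))$ is independent of $\mathcal F_j$.

\begin{lemma}\label{split}
Let $I$ consist of whole days, with $|I|\le T$, and let $RV(I)$ be the realized volatility over $I$. Then
\[
\lambda^{-1}\ln RV(I)+\lambda s(I)=X(I)+U(I),
\]
where $U(I)$ is independent of $(X(J))_{J\supset I}$, and
\[
\EE e^{\rho U(I)}\le C,\qquad \PP(U(I)>-C)\ge1/C .
\]
\end{lemma}

\begin{proof}
We use the following facts from \cite[Eq.~(1.12), Theorems 1.1 and 1.2, Sec.~1.5]{BJ}. On $I$ one has $M=|I|e^{2\lambda X(I)-2\lambda^2s(I)}M^I$, where $M^I$ depends only on the noise on intervals not containing $I$. The law of the total mass $Z$ of $M^I$ depends only on $\lambda$. It satisfies $\EE Z=1$ and $\EE Z^p<\infty$ for $1<p<1/(2\lambda^2)$.

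The decomposition therefore holds with $U(I)=(2\lambda)^{-1}\ln W$, where $W=\sum_i\xi_i^2M^I([i-1,i])$. Take $p=\rho/(2\lambda)$, which lies in the above range. Jensen's inequality gives $\EE W^p\le\EE|\xi_1|^{2p}\,\EE Z^p\le C$. Since $\EE W=1$, H\"older's inequality gives $1/2\le\EE[W;W>1/2]\le C\,\PP(W>1/2)^{1-1/p}$.
\end{proof}

Write $Y_j=\lambda^{-1}\ln RV_j+\lambda t=X_t(j)+U_j$. To a level $x$ associate
\[
b=\lambda^{-1}\ln x+\lambda t,\qquad y=m-b,\qquad \eta=b/t,
\]
so that $\bar F(x)=\PP(Y>b)$.

\begin{lemma}\label{onepoint}
For $1/2\le\eta\le\rho'$,
\begin{equation}
\bar F(x)=\frac{\Gamma(\eta)}{\sqrt{2\pi t}}\,e^{-\eta^2t/2}=\frac{n}{\kappa L}\,\frac{\Gamma(\eta)}{\sqrt{2\pi}}\,e^{\theta y-(h+y)^2/2t},
\label{tail}
\end{equation}
where $\Gamma$ is a function, depending on $n$ and $t$, with $1/C\le\Gamma\le C$ and $|\Gamma'|\le C$. In the same range, with $D=X_t-b$ and $R\ge1$,
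\begin{equation}
\EE\left[\,|D|\mid Y>b\right]\le C,\qquad \PP(U>R\mid Y>b)\le Ce^{-R/C}.
\label{overshoot}
\end{equation}
\end{lemma}

\begin{proof}
Integrating over the value $z$ of $D$ gives the first form of (\ref{tail}), with
\[
\Gamma(\eta)=\int_{-\infty}^\infty e^{-\eta z-z^2/2t}\,\PP(U>-z)\,\mathrm{d}z .
\]
By Lemma~\ref{split}, the integrand is at most $Ce^{-|z|/C}$ everywhere and at least $1/C$ on an interval of unit length. It is proportional to the conditional density of $D$. This gives the bounds on $\Gamma$, $\Gamma'$ and $D$. The part of the integral coming from $U>R$ is at most $\eta^{-1}\EE[e^{\eta U};U>R]\le Ce^{-(\rho-\rho')R}$. The second form of (\ref{tail}) follows from $\eta t=\theta t-h-y$ and (\ref{identities}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By (\ref{tail}) and monotonicity of $\bar F$, the level $\beta_1$ corresponds to a bounded value $y_1$ of $y$. This is (\ref{beta}). For a general level,
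\begin{equation}
y=y_1+\lambda^{-1}\ln(\beta_1/x).
\label{yx}
\end{equation}
If $y=o(\sqrt t)$, then $(h+y)^2/t\to0$ and $\eta-\theta\to0$. Hence (\ref{tail}) gives $\bar F(x)/\bar F(\beta_1)\sim e^{\theta(y-y_1)}=(x/\beta_1)^{-\nu}$.
\end{proof}

Let $\PP^\tau_{u,v}$ be the law of a Brownian bridge $B$ from $u$ to $v$ in time $\tau$. For $u,v>0$, the reflection principle gives $\PP^\tau_{u,v}(B\ge0)=1-e^{-2uv/\tau}$. We need this formula to be stable when the barrier is bent by
\[
\psi_\tau(s)=8\ln\left(1+\min(s,\tau-s)\right).
\]
Estimates of this kind go back to Bramson. We prove one that is uniform in $\tau$.

\begin{lemma}\label{ballot}
Fix $K\ge0$. As $\min(u,v)\to\infty$, uniformly in $\tau>0$ and for either sign,
\begin{equation}
\PP^\tau_{u,v}\left(B\ge\pm(K+\psi_\tau)\right)\sim1-e^{-2uv/\tau}.
\label{sharp}
\end{equation}
For all $u,v\ge0$ and $\tau>0$,
\begin{equation}
\PP^\tau_{u,v}(B\ge-\psi_\tau)\le C(1+u)(1+v)/\tau .
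\label{rough}
\end{equation}
\end{lemma}

\begin{proof}
Conditioned to stay nonnegative, $B$ is a three-dimensional Bessel bridge from $u$ to $v$ (see \cite{RY} for the standard facts on Bessel processes used here). It dominates the Bessel bridge from $u$ to $0$. To see this, reverse time, so that the two processes have the same transition probabilities, and run them together once they meet.

The bridge from $u$ to $0$ has the law of $(1-s/\tau)\mathcal R^u(s\tau/(\tau-s))$, where $\mathcal R^u$ is a three-dimensional Bessel process started at $u$. So the conditional probability that $B$ falls below $K+\psi_\tau$ before time $\tau/2$ is at most
\[
\PP\left(\mathcal R^u(s)<2K+16\ln(1+s)\ \text{for some }s\ge0\right).
\]
This does not depend on $\tau$, and it tends to zero as $u\to\infty$. Indeed, $\mathcal R^u$ is large on any bounded time interval, and it dominates $\mathcal R^0$, which eventually stays above $s^{1/3}$ almost surely \cite{DE}. Time reversal handles the second half of the bridge. This proves (\ref{sharp}) with the plus sign.

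Let $P_c=\PP^\tau_{u,v}(B\ge c(K+\psi_\tau))$. The average of a path above $K+\psi_\tau$ and a path above $-K-\psi_\tau$ is nonnegative. Log-concavity of Gaussian measures \cite{Borell} therefore gives $P_1P_{-1}\le P_0^2$. Hence $1\le P_{-1}/P_0\le P_0/P_1\to1$.

For (\ref{rough}), raise both endpoints by a large constant, which increases the probability, and apply (\ref{sharp}).
\end{proof}

From now on $\psi=\psi_t$. For $K\ge1$, let $\mathcal E_K$ be the event that $V(I)\ge-K-\psi(s(I))$ for every interval $I$ with $n\le|I|\le T$ and right end in $[0,L]$.

\begin{lemma}\label{barrier}
For $K\ge1$, we have $\PP(\mathcal E_K^c)\le Ce^{-K}$ and $\PP(\max_{1\le j\le L}Y_j>m+K)\le Ce^{-K}$.
\end{lemma}

\begin{proof}
\emph{An estimate for one path.} Let $0\le k\le t$ and $H=K+\psi(k)$. Let $\Omega$ be a random variable independent of the path, with $\EE e^{\rho\Omega}\le C$. We claim that
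\begin{equation}
Ne^k\,\PP\left(V_s\ge-K-\psi(s)\ \text{for }s\le k,\ \ V_k\le\Omega-H\right)\le Ce^{-H}.
\label{key}
\end{equation}
Let $\tilde\PP$ be the law under which $X_s$ has drift $\theta$. By (\ref{identities}),
\[
Ne^ke^{-\theta X_k+\theta^2k/2}=e^{\theta V_k+\theta hk/t},
\]
so the left side of (\ref{key}) is the $\tilde\PP$-expectation of this quantity over the same event. For $k\le t/2$ it is at most $Ce^{-\theta H}(1+k)^{3/2}$. This is at most $Ce^{-H}$, because $8(\theta-1)>3/2$.

For $k>t/2$ we have $\psi(s)\le\psi_k(s)+\psi(k)$ on $[0,k]$. Given $V_k=z-H$, the process $V+H$ is a bridge from $a+H$ to $z$. It must stay above $-\psi_k$, which forces $z\ge0$. The density of $V_k$ under $\tilde\PP$ is at most $Ct^{-1/2}$. By (\ref{rough}), the left side of (\ref{key}) is at most
\[
Ce^{\theta h}t^{-3/2}(1+a+H)\,e^{-\theta H}\;\EE\int_0^{\Omega_+}(1+z)e^{\theta z}\,\mathrm{d}z .
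\]
The expectation is bounded, and $e^{\theta h}t^{-3/2}=1/(\kappa t)=\theta/(2a)$. This proves (\ref{key}).

\emph{Covering.} For an integer $k\ge-1$, let $\mathcal J_k$ consist of the intervals of length $Te^{-k}$ whose right end is either $L$ or a multiple of $Te^{-k}/2$ in $[0,L]$. There are at most $CNe^k$ of them. Every interval of at most half that length, with right end in $[0,L]$, lies in one of them. For $J\in\mathcal J_k$ put
\[
\Omega(J)=\sup\left\{X(I)-X(J):\ I\subset J,\ |I|\ge e^{-2}|J|\right\}.
\]
This variable involves only intervals not containing $J$, so it is independent of $(X(J'))_{J'\supset J}$. Rescale $J$ to unit length. The Gaussian field in the supremum then has variance at most $2$, and the variance of its increments is at most $C$ times the displacement of the endpoints. The Dudley and Borell--TIS inequalities \cite{AT} give $\EE e^{\rho\Omega(J)}\le C$.

Suppose that $\mathcal E_K$ fails. Let $k\ge-1$ be the smallest integer for which some violating interval $I$ has $s(I)\in[k+1,k+2]$, and choose $J\in\mathcal J_k$ containing $I$.

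If $k=-1$, then $X(J)=0$ and $\Omega(J)\ge a+K-C$. The total probability of this case is at most $CNe^{-\theta(a+K)}\le Ce^{-K}$.

If $k\ge0$, minimality of $k$ shows that the path obtained by extending $J$ to the left respects the barrier on $[0,k]$. Since $\ell$ and $\psi$ have bounded slopes, we also have $V(J)\le\Omega(J)+C-K-\psi(k)$. Summing (\ref{key}) over $k$ bounds the probability by $Ce^{-K}\sum_ke^{-\psi(k)}\le Ce^{-K}$.

\emph{The maximum.} Each window lies in an interval $J$ of $2n$ days whose right end is $L$ or a multiple of $n$ in $[0,L]$. With $k=t-\ln2$, there are at most $CNe^k$ such intervals. Since $RV_j^2\le2RV(J)^2$, Lemma~\ref{split} gives $Y_j\le X(J)+U(J)+C$. On $\mathcal E_K\cap\{Y_j>m+K\}$, the path of $J$ therefore belongs to the event in (\ref{key}) with $\Omega=U(J)+C$. A union bound completes the proof.
\end{proof}

Theorem~\ref{main}(ii) follows from Lemma~\ref{barrier} and (\ref{yx}).

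For part (i) we use an elementary criterion. A sequence of variables $\zeta\ge0$ tends to $1$ in probability if the following two conditions hold.
\begin{enumerate}
\item[(L)] For every $\delta>0$, $\PP(\zeta<1-\delta)\to0$.
\item[(U)] For every $\varepsilon>0$ there are events $\mathcal E$ with $\limsup\PP(\mathcal E^c)\le\varepsilon$ and $\limsup\EE[\zeta;\mathcal E]\le1$.
\end{enumerate}
Indeed, (L) gives $\EE(1-\zeta)_+\to0$. Then (U) gives $\limsup\EE[(\zeta-1)_+;\mathcal E]\le\varepsilon$, and Markov's inequality applies.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By (\ref{yx}), $y\to\infty$. Put
\[
\Pi(y)=1-e^{-2ay/t}=1-e^{-\kappa\theta y},\qquad \Xi=L\bar F(x)\Pi(y).
\]
By concavity, $\Pi(y')/\Pi(y)$ lies between $1$ and $y'/y$ for $y'>0$. In particular,
\[
1-(x/\beta_1)^\alpha=\Pi(y-y_1)\sim\Pi(y).
\]
So it suffices to verify (L) and (U) for $\zeta=L\bar F_L(x)/\Xi$. Passing to subsequences, we may assume that either $\eta\ge1/2$ throughout or $\eta<1/2$ throughout. Steps 1--3 treat the first case. There $\eta<\theta$ and $y\le\theta t$. Since $\Pi(y)\ge\kappa/C$, (\ref{tail}) shows that $\Xi/n\to\infty$.

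\emph{Step 1: first moments.} Fix $K,R\ge1$ and define
\[
A_j=\{Y_j>b,\ U_j\le R,\ V_\cdot(j)\ge K+\psi\},\qquad A'_j=\{Y_j>b,\ V_\cdot(j)\ge-K-\psi\}.
\]
Given $X_t$ and $U$, the path $V$ is a Brownian bridge from $a$ to $y-D$. Raising its endpoint to $y+|D|$ and applying (\ref{sharp}), we see that it stays above $-K-\psi$ with probability at most $(1+o(1))\Pi(y)(1+|D|/y)$. When $|D|\le\sqrt y$, it stays above $K+\psi$ with probability $(1+o(1))\Pi(y)$. Both estimates are uniform in $D$. By (\ref{overshoot}),
\begin{equation}
\left(1-Ce^{-R/C}-o(1)\right)\Xi\le L\,\PP(A_1)\le L\,\PP(A_1')\le(1+o(1))\,\Xi .
\label{first}
\end{equation}
On $\mathcal E_K$ the count $L\bar F_L(x)$ equals $\sum_j1_{A_j'}$. Lemma~\ref{barrier} thus gives (U).

\emph{Step 2: a bound that holds whatever the past.} Let $n\le d<T+n$ and $s=s_d$. We claim that, almost surely,
\begin{equation}
\PP(A_{j+d}\mid\mathcal F_j)\le C_R\,e^{-K/4}\,\frac{\Xi}{d}\,\left(1+\min(s,t-s)\right)^{-2}.
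\label{follow}
\end{equation}
By (\ref{causal}), the value $v=V_s(j+d)$ is known given $\mathcal F_j$, and the rest of $X_\cdot(j+d)$ is a fresh Brownian motion. The event $A_{j+d}$ requires that $v\ge K+\psi(s)$, that $V$ stay positive on $[s,t]$, and that $X_t>b-R$.

A centered normal variable of variance $\tau\ge0$ exceeds $z$ with probability at most $C(1+\tau)^{-1/2}e^{\eta^2\tau/2-\eta z}$. This follows by tilting its law by $\eta\ge1/2$ and bounding the tilted density. Together with (\ref{tail}), it gives
\[
\PP(X_t>b-R\mid V_s=v)\le C_R\,\bar F(x)\sqrt{\frac{t}{1+t-s}}\;e^{-\eta v}\,e^{\eta\ell(s)-\eta^2s/2}.
\]
Next,
\[
\eta\ell(s)-\eta^2s/2\le\ln N+s-\theta hs/t+1 .
\]
Both sides are affine in $s$, so it is enough to check the endpoints. At $s=0$ we have $\eta a\le\theta a=\ln N$. At $s=t$ the inequality reads $(\theta-\eta)h-(\theta-\eta)^2t/2\le1$, and its left side is at most $h^2/2t\to0$. Since $Ne^s\le2L/d$, we obtain
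\begin{equation}
\PP(X_t>b-R\mid V_s=v)\le C_R\,\frac{L\bar F(x)}{d}\,e^{-v/2}\sqrt{\frac{t}{1+t-s}}\;e^{-\theta hs/t}.
\label{conditional}
\end{equation}

If $s\le t/2$, the last two factors are bounded. Given an endpoint $V_t<y+R$, the path stays positive on $[s,t]$ with probability at most $\min(1,4v(y+R)/t)$. This is at most $Cv\,\Pi(y)$, since $a,v\ge1$ and $y\ge R$. Finally, $ve^{-v/2}\le Ce^{-v/4}\le Ce^{-K/4}(1+s)^{-2}$. This gives (\ref{follow}).

If $s>t/2$, then by (\ref{identities})
\[
\sqrt t\,e^{-\theta hs/t}=\kappa\,e^{\theta h(t-s)/t}\le C\,\Pi(y)(1+t-s)^{3/2}.
\]
Also $e^{-v/2}\le e^{-K/2}(1+t-s)^{-4}$, so (\ref{conditional}) again gives (\ref{follow}).

\emph{Step 3: the variance.} Let $S=\sum_{j=1}^L1_{A_j}$. The sum of $1/d$ over the lags $d<T+n$ for which $s_d$ lies in a given unit interval is bounded. Hence the bounds (\ref{follow}) sum to at most $C_Re^{-K/4}\Xi$. For $d<n$ we bound the conditional probability by one, and for $d\ge T+n$ the events are independent. Therefore
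\begin{equation}
\operatorname{Var}S\le2\,\EE S\left(n+C_Re^{-K/4}\Xi\right)\le\left(C_Re^{-K/4}+o(1)\right)\Xi^2 .
\label{variance}
\end{equation}
Given $\delta>0$, choose $R$ so that (\ref{first}) gives $\EE S\ge(1-\delta/2)\Xi$ eventually, for each fixed $K$. Since $L\bar F_L(x)\ge S$, Chebyshev's inequality gives $\limsup\PP(\zeta<1-\delta)\le C_R\delta^{-2}e^{-K/4}$. Letting $K\to\infty$ proves (L).

\emph{Step 4: the case $\eta<1/2$.} Here $y\ge t/2$, so $\Pi(y)\to1$ and (U) holds with $\mathcal E$ the whole space.

Let $Q(z)=\PP(X_t>z)$. Its hazard rate $-Q'/Q$ is at most $z_+/t+t^{-1/2}$, which is at most $1$ for $z\le t/2+C$. Lemma~\ref{split} then gives
\[
Q(b-R)\le C_R\bar F(x),\qquad \PP(Y>b,\ U>R)\le Q(b)\,\EE[e^U;U>R]\le Ce^{-R/C}\bar F(x).
\]
Now let $A_j=\{Y_j>b,\ U_j\le R\}$, which is contained in $\{X_t(j)>b-R\}$. The covariance of $X_t(j)$ and $X_t(j+d)$ is $s=\ln^+(T/(n+d))$. We claim that
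\[
\PP(A_j\cap A_{j+d})\le Ce^{s/2}Q(b-R)^2 .
\]
Put $z=(b-R)/\sqrt t\le\sqrt t/2$. The claim is trivial if $z\le1$. If $s\ge t/2$, it follows from $Q(b-R)\ge e^{-t/4}/C$. In the remaining case, bound the quadratic form in the standardized bivariate normal density from below by its tangent plane at $(z,z)$. The probability is then at most $Cz^{-2}e^{-z^2/(1+s/t)}\le Ce^{s/4}Q(b-R)^2$.

Summing over $0\le d<T+n$ gives $\operatorname{Var}\sum_j1_{A_j}\le C_RLT\bar F(x)^2=o(\Xi^2)$. Chebyshev's inequality, with $R$ large, proves (L).
\end{proof}

\section{Generalized Beta Cutoff for Log-Infinitely Divisible Cascades\label{LID}}

Now let $\Lambda$ be an independently scattered, infinitely divisible noise with $\EE e^{z\Lambda(A)}=e^{\Phi(z)\mu(A)}$. Replace (\ref{M}) by $M(\mathrm{d}u)=\lim e^{2\omega_\varepsilon(u)}\mathrm{d}u$, as in \cite{BM}, and keep (\ref{RV}). We make three assumptions.
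\begin{itemize}
\item $\Phi$ is finite on some interval $[0,z_0)$ with $z_0>2$, and $\Phi(2)=0$.
\item There is a critical exponent $\nu\in(2,z_0)$, that is, a solution of $\nu\Phi'(\nu)=1+\Phi(\nu)$.
\item For $\mu(A)=1$, the law of $\Lambda(A)$ is not carried by a translate of a lattice.
\end{itemize}
In this section only, define
\begin{equation}
\beta_1=\left(\frac LT\right)^{1/\nu}\left(\frac Tn\right)^{\Phi'(\nu)},\qquad \alpha=\frac{2}{\nu\Phi''(\nu)}\,\frac{\ln(L/T)}{\ln(T/n)} .
\label{parameters2}
\end{equation}

\begin{theorem}\label{universal}
Under these assumptions, let $n$ be fixed, let $t=\ln(T/n)\to\infty$, and let $\ln(L/T)/\sqrt t$ tend to a positive finite limit. If $(x/\beta_1)^\alpha\to w\in(0,1)$, then
\[
\bar F_L(x)/\bar F(x)\longrightarrow1-w\quad\text{in probability.}
\]
If $x/\beta_1\to\infty$, then $\PP(\bar F_L(x)=0)\to1$.
\end{theorem}

\begin{proof}
\emph{Decomposition.} Define $X(I)$ and $X_s(j)$ as before. Each path is now a L\'evy process, and (\ref{causal}) still holds. The factorization of \cite{BJ} gives $\ln RV_j=X_t(j)+U_j$, with $U_j$ independent of $(X(J))_{J\supset[j-n,j]}$ and with a law that does not depend on $T$.

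By \cite[Theorems 1.1 and 1.2]{BJ}, if $p>1$ and $\Phi(2p)<p-1$, then the normalized mass has mean one and a finite $p$th moment. The function $(1+\Phi(z))/z$ equals $1/2$ at $z=2$ and has its strict minimum at $\nu$. So the condition holds for some $p>\nu/2$. As in Lemma~\ref{split}, it follows that $0<\EE e^{\rho U}<\infty$ for some $\rho>\nu$.

Put
\[
a=\nu^{-1}\ln N,\qquad \sigma^2=\Phi''(\nu),\qquad V_s=a+\Phi'(\nu)s-X_s,\qquad y=\ln(\beta_1/x).
\]
Then $RV>x$ means $V_t<y+U$. Let $\tilde\PP$ be obtained by tilting the path by $e^{\nu X_s-\Phi(\nu)s}$. Under $\tilde\PP$, the process $V$ starts at $a$ and has centered increments with variance $\sigma^2$ per unit time. On paths up to time $s$,
\begin{equation}
Ne^s\,\mathrm{d}\PP=e^{\nu V_s}\,\mathrm{d}\tilde\PP .
\label{tilt}
\end{equation}
Cover the windows by intervals of $2n$ days, as in Lemma~\ref{barrier}. A union bound and (\ref{tilt}) give $\PP(\bar F_L(x)>0)\le Ce^{\nu y}$. This proves the second assertion. For the first, we have $a/\sqrt t\to a_0>0$ and $y/\sqrt t\to y_0>0$, with $w=e^{-2a_0y_0/\sigma^2}$.

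\emph{First moments.} For $R\le\infty$ let $f_R(z)=e^{\nu z}\PP(z<U\le R)$. By (\ref{tilt}), for any event $\mathcal A$ determined by the path,
\begin{equation}
\frac Ln\,\PP(RV>x,\ U\le R,\ \mathcal A)=e^{\nu y}\,\tilde\EE\left[f_R(V_t-y);\mathcal A\right].
\label{weighted}
\end{equation}
The function $f_R$ is continuous almost everywhere and decays exponentially in both directions, so it is directly Riemann integrable. Let $g$ be the centered normal density of variance $\sigma^2$. Stone's local limit theorem \cite{Stone} gives
\begin{equation}
\sup_{v\in\mathbb R}\left|\sqrt\tau\;\tilde\EE f_R(V_\tau-a-v)-g(v/\sqrt\tau)\int f_R\right|\longrightarrow0\qquad(\tau\to\infty).
\label{LLT}
\end{equation}
For noninteger $\tau$, condition on the increment over the fractional part. In particular, $L\bar F(x)$ is of order $e^{\nu y}/\sqrt t$.

Take $R$ large enough that $\int f_R>0$. Under $\tilde\PP$ weighted by $f_R(V_t-y)$ and normalized, the process $(V_{ut}/\sqrt t)_{0\le u\le1}$ converges in law to a Brownian bridge from $a_0$ to $y_0$ with variance parameter $\sigma^2$. Indeed, on $[0,u]$ with $u<1$, (\ref{LLT}) shows that its density with respect to the unweighted law converges uniformly to the density of that bridge with respect to Brownian motion. So the invariance principle applies on $[0,u]$. The same argument for the time-reversed increments gives tightness near $u=1$.

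The limiting bridge stays positive with probability $1-w$, and its minimum has no atom at zero. Put $K=t^{1/4}$. Let $\mathcal A$ be either of the events
\[
\{V_s\ge K\ \text{for all }s\le t\},\qquad \{V_k\ge-K\ \text{for all integers }0\le k\le t-1\}.
\]
Since $K/\sqrt t\to0$, (\ref{weighted}) gives
\begin{equation}
\frac{\PP(RV>x,\ U\le R,\ \mathcal A)}{\bar F(x)}\longrightarrow(1-w)\,\frac{\int f_R}{\int f_\infty}.
\label{first2}
\end{equation}
We now verify (U) and (L) for $\zeta=\bar F_L(x)/((1-w)\bar F(x))$.

\emph{Condition (U).} Let $\mathcal E$ be the event that $X(J)\le a+\Phi'(\nu)k+K$ for all $J\in\mathcal J_k$ and all integers $0\le k\le t-1$. By (\ref{tilt}), $\PP(\mathcal E^c)\le Cte^{-\nu K}\to0$. Each window lies in a deterministic chain $J_0\supset J_1\supset\dots\supset J_{\lfloor t\rfloor-1}$ with $J_k\in\mathcal J_k$. The joint law of the $X(J_k)$, $X_t(j)$ and $U_j$ is that of the $X_k$, $X_t$ and $U$. So (\ref{first2}), with $R=\infty$ and the second choice of $\mathcal A$, gives $\limsup\EE[\zeta;\mathcal E]\le1$.

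\emph{Condition (L).} For finite $R$, let $A_j=\{RV_j>x,\ U_j\le R,\ V_\cdot(j)\ge K\}$. Since $\EE e^{-\nu(V_t-V_s)}=e^{-(t-s)}$, Markov's inequality and (\ref{causal}) give, for $n\le d<T+n$,
\[
\PP(A_{j+d}\mid\mathcal F_j)\le e^{\nu(y+R-K)}\,\frac{n}{\min(d,T)} .
\]
The sum over $d$ is at most $C_R\,t^{3/2}e^{-\nu K}L\bar F(x)=o(L\bar F(x))$. As in (\ref{variance}), the variance of $\sum_j1_{A_j}$ is $o((L\bar F(x))^2)$. Its mean is given by (\ref{first2}), and letting $R\to\infty$ proves (L).
\end{proof}

\section{Market Volatility and the Meaning of a Fitted Endpoint\label{Market}}

The cutoff needs correlations over many scales. Suppose that a fixed stationary model has maximal correlations between $RV_0$ and $RV_d$ that are summable in $d$. Then the number of exceedances of any level has variance at most a constant times its mean. So $\bar F_L(x)/\bar F(x)\to1$ in probability whenever $L\bar F(x)\to\infty$. In such a model, a cutoff that removes a diverging number of expected observations has to be present in the law itself, as it is in the capped equations of \cite{LS}. In the regime of Theorem~\ref{main}, it does not.

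The two explanations make different predictions. A cap is a constant of the market. The endpoint (\ref{beta}) is a property of the record, and its leading term grows with $L$. When $\kappa\to0$,
\[
\beta_1=(T/n)^{\sqrt2\lambda-\lambda^2+o(1)},
\]
so on this scale the endpoint falls as the window lengthens. The expected number of overlapping windows above it, $L\bar F(\beta_1)=n/\kappa$, rises with $n$. Both trends have the direction seen in the S\&P500. The fitted GB endpoint falls from about $399$ at $n=1$ to about $107$ at $n=21$ \cite[Table~1]{LS}, and the nDK signature strengthens with $n$ \cite{LDS}.

We do not claim a quantitative fit. With $L\approx13{,}000$ days and, for illustration, $T=1000$, the value of $\kappa$ runs from $0.27$ to $0.40$ over these windows, and $t$ is below $7$. This is far from the limit, and we have not proved rates of convergence. Nor do the theorems explain the upward deviation that precedes the drop in the data. They do show that a power law ended by a factor $1-(x/\beta_1)^\alpha$, together with an arbitrarily significant nDK test, can be the typical output of a model in which volatility is unbounded.

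\section{Summary\label{Summary}}

We have proved the following.
\begin{itemize}
\item In the lognormal MRW under (\ref{regime}), along any sequence of levels $x\ll\beta_1$, the empirical CCDF of RV is asymptotic in probability to the true CCDF times $1-(x/\beta_1)^\alpha$. The parameters are given by (\ref{parameters}), and none is added to the model.
\item Under the same assumptions, the sample maximum is of order $\beta_1$, which is given by (\ref{beta}). The true law expects about $1/\kappa$ disjoint windows above it. This deficit diverges exactly when $\ln(L/T)\ll\ln(T/n)$.
\item The same factor, with the parameters (\ref{parameters2}), governs the log-infinitely divisible cascades of Sec.~\ref{LID}, when $n$ is fixed and $\ln(L/T)$ and $\ln(\beta_1/x)$ are of order $\sqrt{\ln T}$.
\end{itemize}

The convergence is proved for each sequence of levels, and not for the supremum of the relative error over all levels. That strengthening remains open here, as do the case of bounded $L/T$ and the shape of the cutoff for rough volatility with a positive Hurst exponent.

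\begin{thebibliography}{99}

\bibitem{LS} J.~Liu, R.~A. Serota, Rethinking Generalized Beta family of distributions, European Physical Journal B 96 (2023) 24; arXiv:2209.05225.

\bibitem{PS} V.~F. Pisarenko, D.~Sornette, Robust statistical tests of Dragon-Kings beyond power law distributions, European Physical Journal Special Topics 205 (2012) 95--115.

\bibitem{LDS} J.~Liu, M.~Dashti Moghaddam, R.~A. Serota, Are there Dragon Kings in the stock market?, arXiv:2307.03693 (2023).

\bibitem{MX} J.~B. McDonald, Y.~J. Xu, A generalization of the beta distribution with applications, Journal of Econometrics 66 (1995) 133--152.

\bibitem{SS1} S.~Shao, R.~A. Serota, Fitting accumulated stock returns with tempered skew t-distribution, arXiv:2606.19318 (2026).

\bibitem{SS2} S.~Shao, R.~A. Serota, From a hierarchy of stochastic differential equations to a hierarchy of Generalized Beta distributions, arXiv:2610.10476 (2026).

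\bibitem{BDM} E.~Bacry, J.~Delour, J.~F. Muzy, Multifractal random walk, Physical Review E 64 (2001) 026103.

\bibitem{BM} E.~Bacry, J.~F. Muzy, Log-infinitely divisible multifractal processes, Communications in Mathematical Physics 236 (2003) 449--475.

\bibitem{MBK} J.~F. Muzy, E.~Bacry, A.~Kozhemyak, Extreme values and fat tails of multifractal fluctuations, Physical Review E 73 (2006) 066114.

\bibitem{BGHM} E.~Bacry, A.~Gloter, M.~Hoffmann, J.~F. Muzy, Multifractal analysis in a mixed asymptotic framework, Annals of Applied Probability 20 (2010) 1729--1760.

\bibitem{Bramson} M.~Bramson, Maximal displacement of branching Brownian motion, Communications on Pure and Applied Mathematics 31 (1978) 531--581.

\bibitem{FLR} Y.~V. Fyodorov, P.~Le Doussal, A.~Rosso, Counting function fluctuations and extreme value threshold in multifractal patterns: the case study of an ideal $1/f$ noise, Journal of Statistical Physics 149 (2012) 898--920.

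\bibitem{CHL} A.~Cortines, L.~Hartung, O.~Louidor, The structure of extreme level sets in branching Brownian motion, Annals of Probability 47 (2019) 2257--2302.

\bibitem{BGL} M.~Biskup, S.~Gufler, O.~Louidor, Near-maxima of the two-dimensional discrete Gaussian free field, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 60 (2024) 281--311.

\bibitem{SK} M.~A. Schmidt, N.~Kistler, From Derrida's random energy model to branching random walks: from 1 to 3, Electronic Communications in Probability 20 (2015), no.~47.

\bibitem{Aidekon} E.~A\"{\i}d\'ekon, Convergence in law of the minimum of a branching random walk, Annals of Probability 41 (2013) 1362--1426.

\bibitem{Berestycki} N.~Berestycki, An elementary approach to Gaussian multiplicative chaos, Electronic Communications in Probability 22 (2017), no.~27.

\bibitem{BJ} J.~Barral, X.~Jin, On exact scaling log-infinitely divisible cascades, Probability Theory and Related Fields 160 (2014) 521--565. Numbering refers to arXiv:1208.2221.

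\bibitem{RY} D.~Revuz, M.~Yor, Continuous Martingales and Brownian Motion, 3rd Edition, Springer, 1999.

\bibitem{DE} A.~Dvoretzky, P.~Erd\H{o}s, Some problems on random walk in space, in: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 1951, pp.~353--367.

\bibitem{Borell} C.~Borell, Convex measures on locally convex spaces, Arkiv f\"or Matematik 12 (1974) 239--252.

\bibitem{AT} R.~J. Adler, J.~E. Taylor, Random Fields and Geometry, Springer, 2007.

\bibitem{Stone} C.~Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, Annals of Mathematical Statistics 36 (1965) 546--551.

\end{thebibliography}

\end{document}
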